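\documentclass[11pt]{amsart}

\usepackage{algorithm,algorithmic,amsmath,amssymb}
\usepackage[sort]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\b{\beta}
\def\l{\lambda}
\def\e{\varepsilon}
\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title[Escaping the zero trap]{Escaping the zero trap: convergence and non-elementary running time of coordinate descent for the group lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coordinate descent for the group lasso can stall with a group of coefficients at zero, a failure that Foygel and Drton named the `zero trap'. We ask whether the unmodified algorithm can be drawn into this trap from outside, and how long it can be held nearby. For any sum of Euclidean group norms, with or without overlaps, we show that the algorithm converges to the minimum unless a group of two or more coefficients becomes exactly zero. We then determine the systems of groups for which it succeeds on almost every input. They include the group lasso and exclude the sparse group lasso. Convergence can, however, take longer than any elementary function of the input size. We give group lasso problems with integer data and bounded condition number on which the number of sweeps is a tower of exponentials whose height is linear in the number of groups, while exact block-wise descent converges at a fixed linear rate. We also prove an upper bound by a tower whose height depends only on the number of groups.
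\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response vector, and let $X\in\R^{n\times p}$ be a design matrix with nonzero columns $X_1,\dots,X_p$. Given distinct nonempty groups $G_1,\dots,G_K$ with union $\{1,\dots,p\}$ and weights $\l_k>0$, we study the objective
\begin{equation}\label{eqn:L}
L(\b)=\tfrac12\|y-X\b\|_2^2+\Omega(\b)\;,\qquad \Omega(\b)=\sum_{k=1}^K\l_k\|\b_{G_k}\|_2\;,
\end{equation}
and write $L^*$ for its minimum. Disjoint groups give the group lasso \citep{yuan2006}. Adding all singletons to a partition gives the sparse group lasso \citep{wu2008,friedman2010}. Arbitrary groups give the overlapping group lasso, in the sense of \citet{zhao2009} and \citet{jenatton2011}. We call a group \emph{proper} if it has at least two members.

Coordinate descent minimizes $L$ exactly over one coefficient at a time. A \emph{sweep} updates each coefficient once, and $\b^{(t)}$ denotes the estimate after $t$ sweeps. The norm of a proper group is neither smooth nor separable, so the method can fail. \citet[Example 1]{foygel2010} take $X=I_2$, $y=(1,1)^T$ and a single group of weight $1$. Neither coefficient can leave the origin alone, although the origin is not optimal. They call this the `zero trap', and give it as a reason for caution in replacing their block-wise updates by single-coordinate ones.

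That example begins inside the trap, and it leaves open what happens to a run that begins elsewhere. Groups do shrink toward zero during such a run, since this is how the method finds a sparse solution. Can they shrink toward a wrong zero? If not, how long can they linger there? Our first result answers the first question.

\begin{theorem}\label{thm:convergence}
Take any groups, weights, data and starting point, and any order of updates within each sweep. Suppose there are infinitely many sweeps throughout which no proper group is zero. Then $L(\b^{(t)})\to L^*$, and $X\b^{(t)}$ converges to the optimal fitted values.
\end{theorem}

A run can therefore fail only by landing exactly on a zero group. Whether failure has positive probability turns out to be a combinatorial matter. Coordinate descent succeeds on almost every input if and only if each proper group has at least two members that carry no separate $\ell_1$ penalty. In particular, it solves almost every group lasso problem from the starting point $(1,\dots,1)$, even when $p>n$.

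Our answer to the second question is that the delay is not bounded by any tower of exponentials of fixed height, although it is bounded by a tower whose height depends on $K$. The smallest examples are already extreme. There is a group lasso problem with $14$ covariates and $I\preceq X^TX\preceq 18I$ on which coordinate descent converges to the optimum, but needs more than $10^{619}$ sweeps to come within $1$ of $L^*$. The block-wise algorithm of \citet{foygel2010} needs fewer than $500$.

Section~\ref{section:prior} reviews related work. Section~\ref{section:convergence} gives the convergence results, and Section~\ref{section:time} gives the bounds on running time. Open questions are discussed in Section~\ref{section:discussion}. The proofs are collected in the Appendix (Section~\ref{section:appendix}).

\section{Prior work}\label{section:prior}

\subsection{Block-wise descent}
For disjoint groups the penalty separates over blocks, and exact block-wise descent converges by the theory of \citet{tseng2001}. \citet{puig2009} and \citet{foygel2010} reduce each block update to one scalar equation. The latter call the resulting method the Single Line Search (SLS) algorithm and extend it to the sparse group lasso. Recent developments include a fast pathwise solver \citep{yang2024} and scalar equations for general within-group penalties \citep{yu2026}. These methods avoid the trap by moving a whole group at once, and their guarantees rely on separability across blocks.

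\subsection{Single-coordinate descent}
\citet{wu2008} update one coefficient at a time, using a majorization of the group norm. They note that one nonzero coefficient removes the threshold that this norm imposes on the others in its group. \citet{friedman2010} run exact coordinate descent inside a group, after testing whether the group should be zero. \citet{vincent2014} obtain a convergence guarantee by modifying the method: near a non-optimal zero, they take a line search in a descent direction for the whole group. For general nonsmooth and nonseparable objectives, coordinate methods have been analyzed after smoothing \citep{fercoq2013,chorobura2024}. We know of no earlier convergence theorem or running-time bound for the unmodified method on~\eqref{eqn:L} that allows the iterates to approach zero groups.

\subsection{Traps in other algorithms}
The closest precedent for Theorem~\ref{thm:convergence} is Weiszfeld's algorithm for the geometric median. \citet{kuhn1973} showed that non-optimal data points repel its iterates, so that it converges unless it lands on one exactly. The size of the exceptional set of starting points has a long history, surveyed by \citet{beck2015}. Similarly, gradient descent almost always avoids strict saddle points \citep{lee2016}, but a chain of saddles can delay it for exponential time \citep{du2017}. We borrow the idea of repulsion from the first line of work, and the idea of chaining traps from the second. Our comparison arguments are in the tradition of monotone Gauss--Seidel iterations \citep{rheinboldt1970}, although the iteration for~\eqref{eqn:L} is not monotone for a general design.

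\section{Convergence of coordinate descent}\label{section:convergence}

We begin with the update of $\b_j$. Define
$$a_j=\|X_j\|_2^2\;,\qquad c_j=X_j^T\Big(y-\sum_{i\neq j}X_i\b_i\Big)\;,\qquad \rho_k=\|\b_{G_k\setminus\{j\}}\|_2\;.$$
By the subgradient condition, the new value is zero if and only if
\begin{equation}\label{eqn:zero}
|c_j|\leq\sum_{k:\,j\in G_k,\ \rho_k=0}\l_k\;.
\end{equation}
Otherwise it is the unique nonzero solution $x$ of
\begin{equation}\label{eqn:update}
a_jx+\sum_{k:\,j\in G_k}\frac{\l_kx}{\sqrt{x^2+\rho_k^2}}=c_j\;.
\end{equation}
The new value is a continuous semialgebraic function of $(X,y,\b)$. Its absolute value is nondecreasing in $|c_j|$ and in each $\rho_k$. Algorithm~\ref{alg:CD} states the method. We call it \emph{cyclic} when every sweep uses the order $1,\dots,p$. All arithmetic is exact.

\begin{algorithm}[t]
\caption{Coordinate descent for the objective~\eqref{eqn:L}}\label{alg:CD}
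\begin{algorithmic}
\STATE \textbf{Input:} $X$, $y$, groups $G_k$, weights $\l_k$, and a starting point $\b=\b^{(0)}$.
\FOR{$t=1,2,\dots$}
\FOR{each $j\in\{1,\dots,p\}$, in any order}
\STATE $\b_j\Leftarrow 0$ if~\eqref{eqn:zero} holds; otherwise $\b_j\Leftarrow$ the solution of~\eqref{eqn:update}.
\ENDFOR
\STATE $\b^{(t)}\Leftarrow\b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Sweep $t$ passes through $p+1$ points, from $\b^{(t-1)}$ to $\b^{(t)}$. Let $\mu_t$ be the minimum of $1$ and the norms of all proper groups at these points. Let $M\geq2$ be an upper bound on $p$, $K$, $\|y\|_2$, $\|\b^{(0)}\|_2$, the operator norm of $X$, and all of the $\l_k$, $\l_k^{-1}$ and $a_j^{-1}$. Throughout, the constants implied by $O(\cdot)$ are absolute. Our basic estimate says that a small group can postpone progress only for a time logarithmic in its size.

\begin{theorem}\label{thm:escape}
There is a number $C=M^{O(1)}$ with the following property. Let $0<\e\leq1$, and suppose that $L(\b^{(t-1)})>L^*+\e$ and $\mu_t>0$. Then
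$$L(\b^{(t+T)})<L(\b^{(t-1)})-\Big(\frac{\e}{2^KC}\Big)^8\qquad\text{for}\qquad T=\Big\lceil\frac{C}{\e}\log\frac{C}{\e\mu_t}\Big\rceil\;.$$
\end{theorem}

The guaranteed decrease does not involve $\mu_t$, which is why Theorem~\ref{thm:convergence} follows. The proof has two steps. First, while the objective barely changes, the gradient of the loss stays almost constant. Second, for a non-optimal value of this gradient we construct a nonzero vector $d\geq0$ such that a sweep turns the entrywise bound $|\b|\geq\sigma d$ into $|\b|\geq(1+\theta)\sigma d$, however small $\sigma>0$ may be. The iterates are bounded, so this growth must end. The relevant property of $\Omega$ is that enlarging one coefficient can only lower the marginal penalty on the others. Overlaps preserve this property.

It remains to decide when groups vanish exactly. Call a coordinate $j$ \emph{free} if $\{j\}$ is not one of the groups.

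\begin{theorem}\label{thm:generic}
Fix the groups and the weights.
\begin{itemize}
\item[i.] Suppose that every proper group has at least two free members, and that $n\geq2$. Fix any $\b^{(0)}$ whose free coordinates are nonzero. Then, for Lebesgue almost every $(X,y)$, we have $L(\b^{(t)})\to L^*$ under every choice of update orders.
\item[ii.] Suppose that some proper group has at most one free member, and that $n\geq p$. Then there is a nonempty open set of triples $(X,y,\b^{(0)})$ for which the cyclic algorithm has $\lim_tL(\b^{(t)})>L^*$.
\end{itemize}
\end{theorem}

For the standard penalties this reads as follows.

\begin{corollary}
Let $n\geq2$. From $(1,\dots,1)$, coordinate descent solves almost every group lasso problem, and almost every overlapping group lasso problem without singleton groups. For the sparse group lasso with at least one proper group and $n\geq p$, it fails on a nonempty open set of inputs.
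\end{corollary}

Designs built from factors or genotypes are discrete, so a statement about almost every $X$ says nothing about them. For fixed data we can randomize the starting point instead.

\begin{theorem}\label{thm:start}
Suppose that all groups are proper and that $X_j^TX_{j+1}\neq0$ for $j=1,\dots,p$, where $X_{p+1}=X_1$. Then, for every $y$ and almost every $\b^{(0)}$, the cyclic algorithm satisfies $L(\b^{(t)})\to L^*$.
\end{theorem}

\section{The time spent near the trap}\label{section:time}

By Theorem~\ref{thm:escape}, a long delay requires an extremely small group. The algorithm can produce such groups by itself. If the two covariates of a pair are correlated with each other, but not with the partial residual of the pair, then each sweep roughly squares their coefficients. After $t$ sweeps these are as small as $2^{-2^t}$. If the pair is then needed in the model, it regrows only geometrically, which takes on the order of $2^t$ sweeps. Meanwhile a second pair can be collapsing. We place a singleton between consecutive pairs, whose threshold shields each pair completely until the preceding one has regrown.

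Fix $m\geq1$, and let $K=2m+1$ and $n=p=3m+2$. The groups are disjoint, with $|G_k|=2$ for odd $k$ and $|G_k|=1$ for even $k$. Let $s_k$ be the sum of the entries of $\b_{G_k}$, with $s_{K+1}=0$. For odd $k$, let $\delta_k$ be the difference of the two entries. Put $r_k=10^{K+3-k}$ for $0\leq k\leq K$, and define
\begin{equation}\label{eqn:design}
X\b=\begin{pmatrix}(2s_k-s_{k+1})_{1\leq k\leq K}\\ (3\delta_k)_{k\text{ odd}}\end{pmatrix},\qquad
y=\begin{pmatrix}(2^{-k}r_0)_{1\leq k\leq K}\\ 0\end{pmatrix},\qquad
\l_k=8r_k\sqrt{|G_k|}\;.
\end{equation}
The entries of $X$ and $y$, and the numbers $\l_k^2$, are integers with $O(m)$ digits. Finally, let $t_0=1$ and $t_{i+1}=t_i+2^{t_i}$. This sequence begins $1,\ 3,\ 11,\ 2059,\ 2059+2^{2059}$.

\begin{theorem}\label{thm:lower}
The group lasso problem~\eqref{eqn:design} satisfies $I\preceq X^TX\preceq18I$. For any choice of update orders in Algorithm~\ref{alg:CD}:
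\begin{itemize}
\item[i.] If $\b^{(0)}$ has positive entries, then $L(\b^{(t)})\to L^*$.
\item[ii.] If $\b^{(0)}\in[-1,1]^p$, then $L(\b^{(t)})>L^*+1$ for all $t\leq t_m$.
\end{itemize}
In contrast, each sweep of the SLS algorithm, which minimizes exactly over $G_1,\dots,G_K$ in turn, multiplies $L-L^*$ by at most $8/9$.
\end{theorem}

The example in the Introduction is the case $m=4$, started at $(1,\dots,1)$, where $L(\b^{(0)})<10^{24}$. Both algorithms are unaffected by rescaling a group, so the same running times occur with equal weights $\l_k=1$, at the cost of unequal column norms.

\begin{remark}
By continuity, the delay in (ii) persists in a neighborhood of the data. By Theorem~\ref{thm:generic}, almost every problem in that neighborhood is still solved eventually from $(1,\dots,1)$. We make no claim about the size of the neighborhood. Note also that $L(\b^{(0)})=10^{\Theta(m)}$, so the accuracy in (ii) is a relative accuracy of $10^{-\Theta(m)}$.
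\end{remark}

Towers are the correct scale for the worst case. Write $E_0(x)=x$ and $E_{i+1}(x)=2^{E_i(x)}$, so that $t_m\geq E_m(1)$.

\begin{theorem}\label{thm:upper}
For arbitrary groups, suppose that $X$, $y$, $\b^{(0)}$, the $\l_k^2$ and $\e\in(0,1]$ are rational. Let $N$ be the number of bits needed to list all their entries and the incidence matrix of the groups. If no proper group is ever zero during the run, then $L(\b^{(t)})\leq L^*+\e$ for all $t\geq E_h(N)$, where $h=O(2^K)$.
\end{theorem}

\section{Discussion}\label{section:discussion}

The zero trap plays different roles for the two penalties considered by \citet{foygel2010}. For the sparse group lasso, soft thresholding can remove a whole group in finitely many steps, and the resulting failures survive perturbation. For the group lasso, the failures form a null set, and the real cost of the trap is time. Theorem~\ref{thm:lower} shows that exact block updates can be faster than single-coordinate updates by a non-elementary factor, even when both methods converge and no block has more than two members. Our convergence results should therefore not be read as an endorsement of the unmodified method. In double precision, numbers as small as those in the proof of Theorem~\ref{thm:lower} underflow to zero within ten sweeps.

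Several questions remain. We have located the worst-case height of the tower only between linear and exponential in $K$. A superlinear height would seem to require groups that collapse and regrow many times. Our construction also depends on exact thresholds and on exactly vanishing correlations, and we do not know the size of the delay for Gaussian or randomly perturbed data. By Theorem~\ref{thm:escape}, it could be controlled through lower bounds on $\mu_t$.

\section{Appendix}\label{section:appendix}

Absolute values and inequalities between vectors are taken entrywise. Write $v(\b)=X^T(y-X\b)$ and $\Lambda=\sum_k\l_k\leq M^2$.

\subsection{Convergence}

For $I\subset\{1,\dots,K\}$, let $V_I=\{\b:\b_{G_k}=0\text{ for all }k\in I\}$. Let $b^I$ minimize $L$ over $V_I$, and put $\ell_I=L(b^I)$. We use two properties of these points:
\begin{equation}\label{eqn:restricted}
L(\b)-\ell_I\geq\tfrac12\|X(\b-b^I)\|_2^2\quad\text{for }\b\in V_I\;,\qquad\quad v(b^I)^Tb^I=\Omega(b^I)\;.
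\end{equation}
The first holds because $L(\b)-\frac12\|X(\b-b^I)\|_2^2$ is convex and has the same directional derivatives as $L$ at $b^I$. The second follows by differentiating $\sigma\mapsto L(\sigma b^I)$ at $\sigma=1$.

At every iterate and every $b^I$, we have $\Omega\leq L\leq\max\{L(\b^{(0)}),L(0)\}$. All these points therefore have $\ell_1$ norm at most some $R=M^{O(1)}$, and we take $R\geq1$. On the $\ell_1$ ball of radius $2R$, both $L$ and $v$ are Lipschitz with constant $M^{O(1)}$.

\begin{lemma}\label{lem:slow}
There is a number $1\leq C_0=M^{O(1)}$ with the following property. If a sweep lowers $L$ by at most $\eta^8$, where $0<\eta\leq1$, then there is a set $I$ such that every point $\b$ of the sweep satisfies
$$|L(\b)-\ell_I|\leq C_0\eta\qquad\text{and}\qquad\|v(\b)-v(b^I)\|_\infty\leq C_0\eta\;.$$
\end{lemma}

\begin{proof}
An update that moves $\b_j$ by $\xi$ lowers $L$ by at least $a_j\xi^2/2$. Each coordinate moves once, so any two points of the sweep are within Euclidean distance $\sqrt{2M}\eta^4\leq M\eta^4$.

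Let $\b$ be the first point of the sweep, and let $I=\{k:\|\b_{G_k}\|_2\leq2M\eta^2\}$. Let $S$ be the set of coordinates that lie in no $G_k$ with $k\in I$, so that $V_I$ consists of the vectors supported on $S$. Write $\b=\alpha+\zeta$, where $\alpha\in V_I$ and $\zeta$ vanishes on $S$. Then $\|\zeta\|_2\leq2M^2\eta^2$.

Take $j\in S$, and let $\b'$ be the point just after the update of $j$. Each group $G$ containing $j$ has $\|\b_G\|_2>2M\eta^2$. It is therefore nonzero at $\b'$, and
$$\left\|\frac{\b_G}{\|\b_G\|_2}-\frac{\b'_G}{\|\b'_G\|_2}\right\|_2\leq\frac{2\|\b-\b'\|_2}{\|\b_G\|_2}\leq\eta^2\;.$$
Since $\partial_jL(\b')=0$, we obtain $|\partial_jL(\b)|\leq M^3\eta^4+\Lambda\eta^2$. These partial derivatives form the gradient at $\alpha$ of the convex function $L(\cdot+\zeta)$ on $V_I$. Hence $L(\alpha+\zeta)\leq L(b^I+\zeta)+M^{O(1)}\eta^2$, and removing $\zeta$ gives
$$\ell_I\leq L(\alpha)\leq\ell_I+M^{O(1)}\eta^2\;.$$
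By~\eqref{eqn:restricted}, $\|X(\alpha-b^I)\|_2\leq M^{O(1)}\eta$. Both claims follow, because every point of the sweep is within $M^{O(1)}\eta^2$ of $\alpha$.
\end{proof}

For $z\geq0$, the right partial derivative of $\Omega$ is
$$D_j(z)=\sum_{k:\,j\in G_k}\l_k\frac{z_j}{\|z_{G_k}\|_2}\;,\qquad\text{with the convention }0/0=1\;.$$
It is at most $\Lambda$, and it is unchanged by positive scaling of $z$. It is nondecreasing in $z_j$ and nonincreasing in every other entry. Consequently, for $d\geq0$ with $d_j>0$, and for $\sigma,\theta>0$,
\begin{equation}\label{eqn:compare}
z_j\leq(1+\theta)\sigma d_j\ \text{ and }\ z_i\geq\sigma d_i\ \ \forall i\neq j\quad\Rightarrow\quad D_j(z)\leq(1+\theta)D_j(d)\;.
\end{equation}
Moreover, by~\eqref{eqn:zero} and~\eqref{eqn:update}, the point $\b$ just after an update of $j$ satisfies
\begin{equation}\label{eqn:after}
|v_j(\b)|\leq D_j(|\b|)\;.
\end{equation}

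\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Put
$$C=16C_0R^2M^2\;,\qquad\gamma=\frac{\e}{8R}\;,\qquad\eta=\frac{\gamma}{2^{K+1}C_0}\;,\qquad\theta=\frac{\gamma}{M^2}\;.$$
Then $\e/(2^KC)\leq\eta\leq1$. If the conclusion fails, each of the sweeps $t,\dots,t+T$ lowers $L$ by at most $\eta^8$. Lemma~\ref{lem:slow} attaches sets $I_t,\dots,I_{t+T}$ to these sweeps. Let $I=I_t$ and $u=v(b^I)$.

We first show that $v$ stays close to $u$. Consecutive sweeps share a point, so $\|v(b^{I_s})-v(b^{I_{s+1}})\|_\infty\leq2C_0\eta$. There are only $2^K$ possible sets. After erasing loops from the sequence $I_t,\dots,I_s$, fewer than $2^K$ steps remain. Every point $\b$ of these sweeps therefore satisfies
\begin{equation}\label{eqn:frozen}
\|v(\b)-u\|_\infty\leq2^{K+1}C_0\eta=\gamma\;.
\end{equation}

Next we construct $d$. Let $\hat\b=b^{\emptyset}$, a global minimizer. Convexity of the squared loss and~\eqref{eqn:restricted} give $L^*\geq\ell_I-u^T\hat\b+\Omega(\hat\b)$. Also $\ell_I>L^*+\e-C_0\eta\geq L^*+\e/2$. Setting $w_j=|u_j|-3\gamma$, we obtain
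$$w^T|\hat\b|-\Omega(|\hat\b|)>\e/2-3\gamma R>0\;.$$
The function $\frac12\|d\|_2^2+\Omega(d)-w^Td$ is thus negative at small positive multiples of $|\hat\b|$, so its minimizer $d$ over the nonnegative orthant is nonzero. Let $J$ be the support of $d$. For $j\in J$, stationarity gives $D_j(d)=w_j-d_j\leq|u_j|-3\gamma$. Rescale $d$ so that its largest entry is $1$, which leaves $D_j(d)$ unchanged. By~\eqref{eqn:after} and~\eqref{eqn:frozen}, just after any update of a coordinate $j\in J$ in these sweeps,
\begin{equation}\label{eqn:push}
D_j(|\b|)\geq D_j(d)+2\gamma\;.
\end{equation}

Apply~\eqref{eqn:push} in sweep $t$. The singleton $\{j\}$, if it is a group, contributes equally to $D_j(|\b|)$ and $D_j(d)$. The proper groups contribute at most $\Lambda|\b_j|/\mu_t$ to $D_j(|\b|)$. Hence $|\b_j|\geq2\gamma\mu_t/\Lambda$, and it follows that $|\b^{(t)}|\geq\theta\mu_td$.

Now suppose that $|\b|\geq\sigma d$ before an update of $j\in J$ in one of the next $T$ sweeps. If the new value had $|\b_j|\leq(1+\theta)\sigma d_j$, then~\eqref{eqn:compare} would give $D_j(|\b|)\leq D_j(d)+\gamma$, contrary to~\eqref{eqn:push}. Updates outside $J$ do not affect the inequality $|\b|\geq\sigma d$. Thus the inequality is preserved throughout a sweep, and at the end of the sweep it holds with $(1+\theta)\sigma$ in place of $\sigma$. Since $\log(1+\theta)\geq\theta/2$ and $T\geq(2/\theta)\log(2R/(\theta\mu_t))$, we conclude that
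$$R\geq\|\b^{(t+T)}\|_\infty\geq(1+\theta)^T\theta\mu_t\geq2R\;,$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
The sequence $L(\b^{(t)})$ is nonincreasing. Suppose it stays above $L^*+\e$ for some $\e\in(0,1]$. Since $\mu_t>0$ infinitely often, Theorem~\ref{thm:escape} shows that it falls by a fixed amount infinitely often, which is impossible. Convergence of the fitted values follows from~\eqref{eqn:restricted} with $I=\emptyset$.
\end{proof}

\subsection{Exceptional inputs}

We use the following facts about semialgebraic sets and maps \citep{bochnak1998}. A set of positive measure has nonempty interior. A function on an open set is real analytic on a dense open subset. A map does not increase dimension, and it preserves dimension if its fibers are finite.

We also use Chevalley's extension theorem \citep[Theorem 3.1.1]{engler2005}: if $\mathcal R$ is a subring of a field $F$ and $\mathfrak p$ is a prime ideal of $\mathcal R$, then $F$ has a valuation ring $\mathcal O\supset\mathcal R$ whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap\mathcal R=\mathfrak p$.

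\begin{lemma}\label{lem:nonzero}
Let $n\geq2$. Fix $\b^{(0)}$ and a finite sequence of coordinates to update, ending with $j$. For almost every $(X,y)$, the value of $c_j$ at the last update is nonzero.
\end{lemma}

\begin{proof}
The claim is clear at the special data $y=X_j=e_1$ and $X_i=e_2$ for $i\neq j$, where $c_j=1$ whatever the coefficients. The iterates are only piecewise analytic in the data, so we transfer this observation algebraically.

Suppose the lemma fails. Then there is an open ball of data on which the last $c_j$ vanishes identically, and on which all coefficients and group norms along the sequence are analytic. Let $F$ be the fraction field of the ring of real analytic functions on this ball. Apply Chevalley's theorem to the polynomial ring $\R[X,y]\subset F$ and the ideal of polynomials vanishing at the special data. Each $a_i$ is then a unit of $\mathcal O$.

We show by induction that all coefficients along the sequence lie in $\mathcal O$. The initial ones are constants. Suppose that an update of coordinate $i$ produces the first value $x\notin\mathcal O$. Then $x\neq0$ in $F$, and $1/x\in\mathfrak m$. Let $\nu_k$ denote the new group norms. Equation~\eqref{eqn:update} holds on a nonempty open subset of the ball, so in $F$ we have
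$$a_ix+\sum_{k:\,i\in G_k}\l_k\,x/\nu_k=c_i\;,\qquad\nu_k^2=x^2+\rho_k^2\;,$$
with $c_i,\rho_k^2\in\mathcal O$. Now $(\nu_k/x)^2\in1+\mathfrak m$ is a unit, so $(x/\nu_k)^2\in\mathcal O$. A valuation ring is integrally closed, so $x/\nu_k\in\mathcal O$. The first equation then gives $x\in\mathcal O$, a contradiction.

Finally, $X_j^Ty\in1+\mathfrak m$, and $X_j^TX_i\in\mathfrak m$ for $i\neq j$. Thus $c_j=X_j^Ty-\sum_{i\neq j}(X_j^TX_i)\b_i$ lies in $1+\mathfrak m$, and cannot be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) There are countably many finite sequences of coordinates. By Lemma~\ref{lem:nonzero}, for almost every $(X,y)$, no update in any of them has $c_j=0$. Suppose that all free coordinates are nonzero, and that a free coordinate $j$ is updated. Each group containing $j$ is proper and has another free member, so the right side of~\eqref{eqn:zero} is zero. Hence $\b_j$ remains nonzero. By induction no proper group ever vanishes, and Theorem~\ref{thm:convergence} applies.

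(ii) Choose a proper group $G$ and a member $q\in G$ such that no other member is free. For $j\in G$, let $\kappa_j$ be the total weight of the groups $G_k$ with $j\in G_k\subset G$. Then $\sum_{j\in G}\kappa_j=\sum_{G_k\subset G}\l_k|G_k|$. Since $G$ is proper, we can choose numbers $z_j\in(0,\kappa_j)$ with
\begin{equation}\label{eqn:violation}
\sum_{j\in G}z_j>\sum_{G_k\subset G}\l_k\sqrt{|G_k|}\;.
\end{equation}
Put $z_i=\Lambda+1$ for $i\notin G$. Let $A$ have unit diagonal, entries $A_{jq}=A_{qj}=\omega z_j$ for $j\in G\setminus\{q\}$, and zeros elsewhere. Here $\omega>0$ is small enough that $A$ is positive definite. As $n\geq p$, there are data with $X^TX=A$ and $X^Ty=z$. For these data,
$$c_i=\Lambda+1\ \ (i\notin G)\;,\qquad c_j=z_j(1-\omega\b_q)\ \ (j\in G\setminus\{q\})\;,\qquad c_q=z_q-\omega\sum_{j\in G\setminus\{q\}}z_j\b_j\;.$$

The unique minimizer $\hat\b$ is fixed by every update, so by~\eqref{eqn:zero} all its entries outside $G$ are nonzero. If $\hat\b_G$ were zero, the derivative of $L$ at $\hat\b$ along the indicator vector of $G$ would be negative, by~\eqref{eqn:violation}. Hence $\hat\b_G\neq0$.

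Take $\b^{(0)}_q=1/\omega$. As long as $\b_q=1/\omega$, every update of $j\in G\setminus\{q\}$ has $c_j=0$ and returns zero. If $q$ is the largest member of $G$, then all other members are zero at the first update of $q$. Otherwise, take $i\in G$ with $i>q$, and choose $\b_i^{(0)}$ so that the first update of $q$ returns $1/\omega$. This is possible because the returned value is continuous in $\b^{(0)}_i$ and lies within $\Lambda$ of $c_q$, which is a nonconstant affine function of $\b^{(0)}_i$. All other members of $G$ are then zero at the second update of $q$. In either case, the update in question has $c_q=z_q<\kappa_q$ and leaves $\b_G=0$. From then on, $c_j=z_j<\kappa_j$ for all $j\in G$, so $\b_G$ stays at zero.

Each of the finitely many updates that produced these zeros satisfies~\eqref{eqn:zero} strictly, because the members of $G\setminus\{q\}$ are singleton groups. The same zeros therefore occur for all nearby $(X,y,\b^{(0)})$. For such inputs the iterates are uniformly bounded, so $|c_j|<\kappa_j$ still holds for $j\in G$ whenever $\b_G=0$. The objective remains strongly convex, and by continuity its minimizer still has $\hat\b_G\neq0$. Thus $\lim_tL(\b^{(t)})>L^*$ on a neighborhood.
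\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:start}]
Read indices modulo $p$. Let $U$ be the set of vectors with no zero entry, let $H_j=\{\b\in U:\partial_jL(\b)=0\}$, and let $\pi_j$ be the projection that deletes coordinate $j$. An update of $j$ preserves $\pi_j(\b)$. Since all groups are proper, it maps $\b\in U$ into $H_j$ unless $\pi_j(\b)$ lies in $Z_j=\{c_j=0\}$. The set $Z_j$ is an affine hyperplane of $\R^{p-1}$, because $X_{j-1}^TX_j\neq0$.

The restriction of $\pi_{j+1}$ to $H_j$ has finite fibers. Indeed, fix all entries except $\b_{j+1}$, with $\b_j\neq0$. Then $\partial_jL$ is an analytic function of $\b_{j+1}$ on all of $\R$. It differs from $(X_j^TX_{j+1})\b_{j+1}$ by a bounded amount, so it has finitely many zeros.

Let $B_{j,s}$ be the semialgebraic set of points of $H_j$ from which one of the updates $j+1,\dots,j+s$ returns zero. Then $B_{j,0}=\emptyset$, and
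$$\pi_{j+1}(B_{j,s})\subset Z_{j+1}\cup\pi_{j+1}(B_{j+1,s-1})\;.$$
By induction and finiteness of the fibers, $\dim B_{j,s}\leq p-2$. If a run from $\b^{(0)}\in U$ ever leaves $U$, then $\pi_1(\b^{(0)})$ lies in $Z_1\cup\bigcup_s\pi_1(B_{1,s})$, a null subset of $\R^{p-1}$. Theorem~\ref{thm:convergence} applies to all other starting points in $U$.
\end{proof}

\subsection{Running time}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The map $(s_k)\mapsto(2s_k-s_{k+1})$ has singular values in $[1,3]$. Also $\sum s_k^2+\sum\delta_k^2$ lies between $\|\b\|_2^2$ and $2\|\b\|_2^2$. Hence $I\preceq X^TX\preceq18I$.

The vector $X^Ty$ equals $r_0$ on $G_1$ and is zero elsewhere. For $j\in G_k$, write $j'$ for the partner of $j$ when $k$ is odd. Expanding $X^TX$ gives
\begin{equation}\label{eqn:c}
c_j=\begin{cases}r_0+2s_2+5\b_{j'},&k=1,\\ 2s_{k-1}+2s_{k+1}+4\b_{j'},&k\geq3\text{ odd},\\ 2s_{k-1}+2s_{k+1},&k\text{ even}.\end{cases}
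\end{equation}
From a positive starting point, all entries therefore stay nonnegative and those of the pairs stay positive. Theorem~\ref{thm:convergence} gives (i).

For (ii), consider a vector that is positive and constant on each of $G_1,\dots,G_l$, and satisfies $2s_i-s_{i+1}=r_i$ for all $i\leq l$. For $j\in G_i$ with $i\leq l$, it has
\begin{equation}\label{eqn:balance}
\partial_jL=2r_i-r_{i-1}+8r_i=0\;.
\end{equation}
Taking $l=K$ gives the minimizer $\hat\b$. Both of its entries in $G_K$ equal $r_K/4=250$.

Fix an odd $k$. Say that pair $k$ is \emph{quiet} if its entries have had absolute value at most $4$ at every point so far. We establish three facts about the updates that begin while pair $k$ is quiet. Below, $x$ denotes the value returned by the update.

\smallskip
\emph{(a) If $k\geq3$, these updates maintain $2|s_{k-1}|\leq r_{k-1}+8$.} Define a vector $\bar\b$ that is constant on each of $G_1,\dots,G_k$, with group sums $\bar s_k=8$ and $\bar s_i=(r_i+\bar s_{i+1})/2$ for $i<k$. Its entries are at least $4$, so $|\b|\leq\bar\b$ on these groups initially. By~\eqref{eqn:balance}, updates in $G_1,\dots,G_{k-1}$ leave $\bar\b$ fixed. The coefficients in~\eqref{eqn:c} are nonnegative, so $|\b|\leq\bar\b$ implies that $|c_j|$ and $\rho$ in such an update are at most their values at $\bar\b$. Since $|x|$ is nondecreasing in both, the bound $|\b|\leq\bar\b$ persists on $G_1,\dots,G_{k-1}$. Finally, $2\bar s_{k-1}=r_{k-1}+8$.

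\smallskip
\emph{(b) An update in a group $G_i$ with $i>k$ returns zero if $i$ is even. If $i$ is odd, then}
\begin{equation}\label{eqn:collapse}
|x|\leq|c_j|\,|\b_{j'}|/8000<4^{-2}\;.
\end{equation}
Assume inductively that all entries in these groups have absolute value at most $4$. Then $|c_j|\leq32$ by~\eqref{eqn:c}. For even $i$, we have $\l_i\geq8000$, so $x=0$. For odd $i$, equations~\eqref{eqn:zero} and~\eqref{eqn:update} show that whenever $|c_j|<\l_i$,
\begin{equation}\label{eqn:ratio}
|x|\leq\frac{|c_j|}{\sqrt{\l_i^2-c_j^2}}\,|\b_{j'}|\;.
\end{equation}
As $\l_i^2\geq2\cdot8000^2$, this gives~\eqref{eqn:collapse} and completes the induction.

\smallskip
\emph{(c) An update in $G_k$ has $|x|\leq2|\b_{j'}|$.} By~\eqref{eqn:c}, (a) and (b), we have $|c_j|\leq r_{k-1}+32\leq10.04\,r_k$. Since $\l_k^2=128r_k^2$, it follows that $c_j^2\leq\frac45\l_k^2$. Now apply~\eqref{eqn:ratio}.

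\smallskip
We claim that pair $2i+1$ is quiet through the first $t_i$ sweeps, for $0\leq i\leq m$. By (c), if a quiet pair begins a sweep with $\ell_\infty$ norm at most $1$, then it stays quiet and this norm grows by a factor of at most $4$. This proves the case $i=0$.

Suppose the claim holds for some $i<m$, and put $k=2i+1$. By (b), pair $k+2$ is also quiet through sweep $t_i$, and its $\ell_\infty$ norm after the first sweep is at most $4^{-2}$. The singletons adjacent to it are zero from the end of the first sweep through sweep $t_i$. In sweeps $2,\dots,t_i$, its updates therefore have $c_j=4\b_{j'}$, and~\eqref{eqn:collapse} gives $|x|\leq\b_{j'}^2$. It follows that
$$\big\|\b^{(t_i)}_{G_{k+2}}\big\|_\infty\leq4^{-2^{t_i}}\;.$$
By (c), applied now to pair $k+2$, this pair stays quiet for another $2^{t_i}$ sweeps. This proves the claim. For $t\leq t_m$, pair $K$ is thus quiet, and~\eqref{eqn:restricted} gives
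$$L(\b^{(t)})-L^*\geq\tfrac12\|\b^{(t)}-\hat\b\|_2^2\geq246^2\;,$$
which proves (ii).

Finally, suppose a sweep of SLS takes $\b$ to $\b^+$. Since $L$ is $1$-strongly convex, $L(\b)-L(\b^+)\geq\frac12\|\b^+-\b\|_2^2$. The matrix $X^TX$ is block tridiagonal, and its nonzero off-diagonal blocks have squared operator norm $8$. Block $k$ was optimal when it was updated, and among its neighbors only block $k+1$ has changed since. There is thus a subgradient $w\in\partial L(\b^+)$ with $\|w\|_2^2\leq8\|\b^+-\b\|_2^2$. By strong convexity,
$$L(\b^+)-L^*\leq\tfrac12\|w\|_2^2\leq8\big(L(\b)-L(\b^+)\big)\;,$$
which rearranges to the stated rate.
\end{proof}

\begin{lemma}\label{lem:height}
Under the assumptions of Theorem~\ref{thm:upper}, $\log(1/\mu_t)\leq2^{O(N^2t)}$.
\end{lemma}

\begin{proof}
We use three standard properties of the absolute logarithmic Weil height $\mathrm{ht}$ \citep[Chapter 3]{waldschmidt2000}. If $Q$ is a nonzero integer polynomial of total degree $D$, and the absolute values of its coefficients sum to $S$, then $\mathrm{ht}(Q(\alpha_1,\dots,\alpha_r))\leq\log S+D\sum_i\mathrm{ht}(\alpha_i)$. A root of a nonzero polynomial with algebraic coefficients has height at most $\log2$ plus the sum of their heights. A nonzero algebraic number $\alpha$ satisfies $\log(1/|\alpha|)\leq[\mathbb Q(\alpha):\mathbb Q]\,\mathrm{ht}(\alpha)$.

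Suppose that the current coefficients lie in a number field $F$ and have heights at most $H$, where $H\geq N$. Then $a_j$, $c_j$ and the $\rho_k^2$ lie in $F$ and have heights at most $N^{O(1)}H$. Let $k$ range over the $g\leq K$ groups containing $j$. By~\eqref{eqn:update}, a nonzero updated value is a root of
$$P(x)=\prod_k(x^2+\rho_k^2)^{2^{g-1}}\cdot\prod_{\tau\in\{-1,1\}^g}\bigg(a_jx-c_j+\sum_k\frac{\tau_k\l_kx}{\sqrt{x^2+\rho_k^2}}\bigg)\;.$$
The second product is even, of degree $2^g$, in each quantity $\l_kx/\sqrt{x^2+\rho_k^2}$. So $P$ is an integer polynomial in $x$, $a_j$, $c_j$, the $\l_k^2$ and the $\rho_k^2$, for which $D$ and $\log S$ are $2^{O(K)}$. Its leading coefficient in $x$ is $a_j^{2^g}\neq0$. One update therefore multiplies both the degree of $F$ and the bound $H$ by at most $2^{O(N)}$. The first $t$ sweeps contain at most $Nt$ updates. Every nonzero coefficient occurring in them thus has $\log(1/|\b_j|)\leq2^{O(N^2t)}$, and the same bound holds for every nonzero group norm.
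\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may take $M=2^{O(N)}$. Put $\Delta=(\e/(2^KC))^8$ and $\eta=\Delta/(2C_0)$, so that $\eta\geq2^{-O(N)}$. Call a sweep \emph{slow} if it lowers $L$ by at most $\eta^8$. At most $L(\b^{(0)})/\eta^8=2^{O(N)}$ sweeps are not slow.

Suppose that sweep $t$ is slow and that $L(\b^{(t-1)})>L^*+\e$. By Lemma~\ref{lem:slow}, $|L(\b^{(t-1)})-\ell_I|\leq\Delta/2$ for some $I$. By Theorem~\ref{thm:escape} and Lemma~\ref{lem:height}, there is a time $t'$, with $t\leq t'\leq2^{O(N^2t)}$, at which $L(\b^{(t')})<\ell_I-\Delta/2$. The set $I$ cannot be attached in this way to any sweep after $t'$. Call the sweeps $t,\dots,t'$ an \emph{episode}, and start the next episode at the next slow sweep.

There are at most $2^K$ episodes before the accuracy $\e$ is reached. If the $i$th episode ends at time $T_i$, with $T_0=0$, then the next begins by time $T_i+2^{O(N)}$. Hence $T_{i+1}\leq E_{O(1)}(\max\{T_i,N\})$. At most $2^{O(N)}$ further sweeps are needed after the last episode. Iterating the bound proves the theorem.
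\end{proof}

\end{document}
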